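# Drag and energy dissipation as objective functions for an obstacle in a channel

Claude

*Autonomous unpublished manuscript*

**Abstract:** Energy dissipation and drag are the two standard objective functions for the shape of an obstacle. We ask what one of them says about the other in a channel with no-slip walls and a "do nothing" outflow. For planar Stokes flow with Poiseuille inflow, the drag of every connected obstacle is shown to be positive and to bound the additional dissipation. Away from the channel ends, it is in turn bounded by the dissipation. The constants depend neither on the shape nor on the distance to the walls. In a three-dimensional rectangular channel no such relation exists. Every obstacle with a nondegenerate steady Navier–Stokes flow can be replaced by a smooth obstacle of the same volume, diffeomorphic to a ball, which carries any prescribed force and torque, while the flow changes arbitrarily little in $H^1$. In particular, the drag can be negative at zero Reynolds number and is unbounded from below. These obstacles come very close to a wall.

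**Keywords:** shape optimization, drag, energy dissipation, Navier–Stokes, Poiseuille flow.

## 1. Introduction

The resistance of an obstacle is measured either by a volume integral, the dissipation $E$, or by a surface integral, the drag $F_D$. In a uniform stream of speed $U$ one has $E=UF_D$, and much of the analysis of optimal shapes rests on this identity, see Pironneau (1973) and Bello et al. (1997). In a channel with resting walls the identity is lost, because the walls take up part of the momentum. Schmidt and Schulz (2010) derive the shape gradients of both objectives for such a channel. In a planar computation with far-field walls, they obtain two similar optimal shapes. This suggests asking whether, in their general problem with no-slip walls, there is any relation between the two objectives that holds for all shapes.

The results known to us restrict the obstacle. For a small particle in Stokes flow, the additional dissipation is to leading order the drag times the local undisturbed velocity (Happel and Brenner, 1965). Bocchi and Gazzola (2024) prove continuity of the lift for convex bodies in a fixed compact part of a planar channel. The force estimates of Bonheure, Galdi and Gazzola (2020) concern a rectangle and degenerate as it approaches a wall. Related optimization problems are studied by Hinton and Dalwadi (2026) for bodies centred between two plates, by Moreau, Ishimoto and Privat (2022) for resistance coefficients, and by Francfort, Giacomini and Weady (2025) for the velocity of a free planar obstacle. We have not found a result that decides even the sign of the drag for a general obstacle in Poiseuille flow.

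The answer depends on the dimension. For a connected obstacle in planar Stokes flow, with Poiseuille inflow of maximal speed $U$, Theorem 1 gives
$$0<\tfrac12(E-E_0)\le UF_D\le CE .$$
Here $E_0$ is the dissipation of the empty channel, and $C$ depends only on the channel and on the distance of the obstacle from its two ends. In a three-dimensional rectangular channel, Theorem 2 shows that force and torque can be prescribed freely near any nondegenerate Navier–Stokes flow. Thus a body held in a slow pressure-driven flow can be pushed upstream, as strongly as one likes.

Section 2 states the problem, and Section 3 collects tools from the literature. Section 4, which can be read on its own, treats the plane by a weighted energy identity. Section 5 contains the three-dimensional construction and ends with Theorem 2. Section 6 draws the consequences for shape optimization.

## 2. The optimization problem

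The channel is $Q=(0,L)\times(0,H)$ for $d=2$ and $Q=(0,L)\times(0,W)\times(0,H)$ for $d=3$. Its inflow face $\Gamma_+$ lies at $x_1=0$, its outflow face $\Gamma_-$ at $x_1=L$, and the other faces form the wall $\Gamma_w$. An *obstacle* is the closure $K\subset Q$ of a nonempty open set with $C^\infty$ boundary such that $Q\setminus K$ is connected. It is *ball-shaped* if it is diffeomorphic to a closed ball. The state equation is
$$
\begin{aligned}
-\mu\Delta u+\rho\,Du\,u+\nabla p=0,\quad \operatorname{div}u&=0 &&\text{in } Q\setminus K,\\
u&=u_+&&\text{on }\Gamma_+,\\
u&=0&&\text{on }\Gamma_w\cup\partial K,\\
pn-\mu\,\partial_nu&=0&&\text{on }\Gamma_- .
\end{aligned}\tag{1}
$$
Here $\mu>0$, $\rho\ge0$, and $n$ points out of the fluid. The inflow $u_+\not\equiv0$ is the trace of an $H^1$ field vanishing on $\Gamma_w$. We speak of *Poiseuille inflow* if $u_+$ is the profile of the unidirectional flow $u_P$ with positive flux through the empty channel.

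The objectives are
$$E=\mu\int_{Q\setminus K}|Du|^2\,dx,\qquad F(\xi)=\int_{\partial K}\langle pn-\mu\,\partial_nu,\xi\rangle\,dS,$$
where $\xi$ belongs to the space $\mathcal R$ of rigid velocity fields. The linear functional $F$, called the *load*, combines force and torque. The drag is $F_D=F(e_1)$.

We also need a weak formulation for general closed sets $K\subset\overline Q$. Let $X$ be the space of $H^1(Q)$ fields vanishing on $\Gamma_+\cup\Gamma_w$, and write $\|v\|=\|Dv\|_{L^2(Q)}$. Let $X(K)$ consist of the $v\in X$ that vanish almost everywhere on $K$, and let $V(K)$ be its divergence-free subspace. Put
$$\mathcal N(u)[v]=\int_Q\mu\,Du:Dv+\rho\langle Du\,u,v\rangle\,dx .$$

**Definition 1 (Flow, regular flow)** *A flow past $K$ is a divergence-free $u\in H^1(Q)^d$ that has the prescribed values on $\Gamma_+\cup\Gamma_w$, vanishes almost everywhere on $K$, and satisfies $\mathcal N(u)[v]=0$ for all $v\in V(K)$. It is regular, or nondegenerate, if $w=0$ is the only $w\in V(K)$ for which the linearization $\mathcal N'(u)w$ vanishes on $V(K)$.*

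For $\rho=0$ every obstacle has exactly one flow. It is regular and minimizes $E$. For compact $K\subset Q$, the load is defined by
$$F(\xi)=-\mathcal N(u)[\lambda],\qquad \lambda\in V(\emptyset),\quad \lambda=\xi\text{ on }K. \tag{2}$$
This does not depend on the choice of $\lambda$, and for obstacles it agrees with the surface integral by Green's formula.

## 3. Review on pressure estimates and domain perturbation

In this section $d=3$. All sets $K$ are closed subsets of a fixed box
$$Z=[\kappa,L-\kappa]\times[\kappa,W-\kappa]\times[0,H-\kappa],\qquad\kappa>0.$$

### 3.1. The pressure

A bounded domain $\omega$ is a *John domain* with constant $c_J$ if every point can be joined to a fixed centre by a curve which, after length $l$, has distance at least $l/c_J$ from $\partial\omega$. Bounded Lipschitz domains are John domains.

**Lemma 1 (Divergence equation, pressure estimate)** *On a John domain $\omega$, every $g\in L^2(\omega)$ with mean zero is the divergence of some $v\in H^1_0(\omega)^3$ with $\|Dv\|_{L^2}\le C\|g\|_{L^2}$. If $(u,p)\in H^1\times L^2$ solves the differential equations of (1) in $\omega$ and $p_\omega$ is the mean of $p$, then*
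$$\|p-p_\omega\|_{L^2(\omega)}\le C\|\mu Du-\rho\,u\otimes u\|_{L^2(\omega)}. \tag{3}$$
*The constant depends only on $c_J$. For a box with sides comparable to $Nh,h,h$, where $N\ge1$, the constant in (3) is $O(N)$.*

*Proof.* For the first statement see Acosta, Durán and Muschietti (2006) and Diening, Růžička and Schumacher (2010). Estimate (3) follows by testing with the field belonging to $g=p-p_\omega$. For the box, apply (3) on a chain of $O(N)$ overlapping boxes with all sides comparable to $h$. By the Cauchy–Schwarz inequality, any two of the local means differ by at most $CN^{1/2}h^{-3/2}$ times the norm on the right of (3). The volume is $O(Nh^3)$, which gives the claim. ∎

**Remark 1 (Existence and comparison of pressures)** Let $\omega$ be a John domain with $Q\setminus Z\subset\omega\subset Q$. Mean values can be removed with one fixed field in $X(Z)$ of nonzero outflow. Hence every $g\in L^2(\omega)$ is the divergence of some $v\in X$ that vanishes outside $\omega$ and satisfies $\|v\|\le C\|g\|_{L^2}$. In particular, $u_+$ has a divergence-free extension $\bar u$ vanishing on $\Gamma_w\cup Z$.

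Similarly, $\operatorname{div}:X(K)\to L^2(Q\setminus K)$ is onto if $Q\setminus K$ is connected and is a finite union of John domains. By the closed range theorem, a flow then has a unique pressure $p\in L^2(Q\setminus K)$ with $\mathcal N(u)[v]=\int p\operatorname{div}v\,dx$ on $X(K)$. With $\sigma=\mu Du-pI$, it follows that
$$F(\xi)=-\int_{Q\setminus K}\sigma:D\lambda+\rho\langle Du\,u,\lambda\rangle\,dx\qquad\text{for all }\lambda\in X\text{ with }\lambda=\xi\text{ on }K. \tag{4}$$
If $\omega$ as above lies in the fluid domains of two flows, then
$$\|p\|_{L^2(\omega)}\le C,\qquad\|p-\tilde p\|_{L^2(\omega)}\le C\|u-\tilde u\|. \tag{5}$$
Apart from the fixed data, $C$ depends only on $c_J$ and on a bound for $\|u\|+\|\tilde u\|$.

### 3.2. Convergence of sets

Let $\Pi_K$ be the orthogonal projection of $X$ onto $V(K)$. We write $K_n\to K$ if $\Pi_{K_n}\to\Pi_K$ strongly. This convergence comes from a pseudometric. It is equivalent to the two conditions of Mosco (1969): every $v\in V(K)$ is a strong limit of fields $v_n\in V(K_n)$, and every weak cluster point of a bounded sequence $v_n\in V(K_n)$ lies in $V(K)$. By Rellich's theorem, the second condition holds whenever $|K\setminus K_n|\to0$.

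**Lemma 2 (Convergent sequences)** *Each of the following implies $K_n\to K$.*

(a) *$K_n\subset K$ and $|K\setminus K_n|\to0$.*

(b) *$K\subset K_n$, the sets $K_n\setminus K$ lie in shrinking neighbourhoods of finitely many points and smooth arcs, and the sets $Q\setminus K_n$ are John domains with a common constant.*

(c) *$K_n'\subset K_n\subset K_n''$, where $K_n'\to K$ and $K_n''\to K$.*

*Furthermore, let $\Phi_s$ be a smooth family of diffeomorphisms equal to the identity outside a compact subset of the interior of $Z$. If $K_n\to K$, $|K_n\triangle K|\to0$ and $s_n\to s$, then $\Phi_{s_n}(K_n)\to\Phi_s(K)$.*

*Proof.* Cases (a) and (c) are immediate from Mosco's conditions. In (b), points and arcs have zero $H^1$ capacity. Truncating the components of $v\in V(K)$ and multiplying by capacitary cut-offs therefore gives $v_n\in X(K_n)$ with $v_n\to v$. Then $\operatorname{div}v_n\to0$ in $L^2$, and Remark 1 removes the divergence by a correction tending to zero.

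For the last statement, the Piola transform $v\mapsto(D\Phi_s\,v/\det D\Phi_s)\circ\Phi_s^{-1}$ maps $V(K)$ onto $V(\Phi_s(K))$ and is jointly continuous in $(s,v)$. This gives Mosco's first condition. The second holds because the sets converge in measure. ∎

We use (b) for shrinking balls, for shrinking half-balls on the wall, and for thin tubes that meet the boundary orthogonally at smooth points. The John constants are uniform in these cases: one first moves away from the centre or axis, and at the same time from the adjacent boundary, until a fixed distance is reached.

**Lemma 3 (Approximation by ball-shaped obstacles)** *Let $K$ be a compact subset of a convex open set $O\subset Z$, with $|K|>0$ and $|\partial K|=0$. Then there are ball-shaped obstacles $B_n\subset O$ with $B_n\to K$ and $|B_n\triangle K|\to0$.*

*Proof.* By Vitali's covering theorem and Lemma 2(a), it suffices to treat a finite union of disjoint closed balls. Join the balls in a chain by disjoint smooth arcs in $O$ that meet the spheres orthogonally. Thicken the arcs to tubes and round off the joints. The result is a boundary connected sum of balls and hence ball-shaped. Lemma 2(b) and (c) apply as the thickness tends to zero. ∎

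### 3.3. Stability of regular flows

The next lemma follows the argument of Brezzi, Rappaz and Raviart (1980).

**Lemma 4 (Stability)** *Let $u_0$ be a regular flow past a closed set $K_0$, possibly empty. There are an open neighbourhood $\mathcal U$ of $K_0$ and constants $r_0,C>0$ such that every $K\in\mathcal U$ has exactly one flow $u_K$ with $\|u_K-u_0\|\le r_0$. This flow is regular and depends continuously on $K$. For all $\tilde u\in\bar u+V(K)$ with $\|\tilde u-u_0\|\le r_0$,*
$$\|u_K-\tilde u\|\le C\sup\{\mathcal N(\tilde u)[v]:v\in V(K),\ \|v\|\le1\}. \tag{6}$$

*Proof.* Identify $X$ with its dual and put
$$\Psi_K(y)=\mu y+\Pi_K\big(\mathcal N(\bar u+y)-\mu y\big),\qquad y\in X.$$
Then $\Psi_K(y)=0$ exactly when $\bar u+y$ is a flow past $K$. The derivative is $\mu I+\Pi_K\mathcal C(y)$, where $\mathcal C(y)$ is the linearized convection. It is norm-continuous in $y$, and it is compact because it factors through $L^{3/2}$. Hence $\Psi_K'(y)$ is norm-continuous in $(K,y)$.

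At $K_0$ and $y_0=u_0-\bar u$, the derivative $A$ is injective by regularity, and thus invertible. For $K$ near $K_0$, the map $y\mapsto y-A^{-1}\Psi_K(y)$ is therefore a contraction with factor $1/2$ of a fixed ball around $y_0$. Its fixed point $y_K$ satisfies $\|y-y_K\|\le C\|\Psi_K(y)\|$ on that ball, and $\Psi_K'(y_K)$ is invertible. For $y\in V(K)$ this estimate is (6). Continuity follows from $\|y_K-y_{K_n}\|\le C\|\Psi_{K_n}(y_K)\|\to0$. ∎

## 4. Drag and dissipation in the plane

Let $d=2$ and $\rho=0$, let the inflow be Poiseuille, and let $K$ be a connected obstacle. After scaling, $\mu=U=1$ and $Q=(0,L)\times(-1,1)$, with coordinates $(x,y)$. The Poiseuille stream function is
$$\psi_P(y)=t^2-t^3/3,\qquad t=1+y.$$
Let $Y$ be the space of $\phi\in H^2(Q)$ with $\phi=|\nabla\phi|=0$ on $\Gamma_+\cup\Gamma_w$, equipped with the scalar product $a(\phi,\chi)=\int_QD^2\phi:D^2\chi$. The map $\phi\mapsto(\phi_y,-\phi_x)$ is an isometry of $Y$ onto $V(\emptyset)$. Since $K$ is connected, $V(K)$ corresponds to
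$$Y_K=\{\phi\in Y:\phi\text{ is constant on }K\}.$$

Integration by parts in $y$ gives $a(\psi_P,\phi)=0$ for all $\phi\in Y$. The stream function of the flow is therefore $\psi_P-w$, where
$$w\in Y,\qquad w\perp Y_K,\qquad w=\psi_P-c\ \text{ on }K$$
for some constant $c$. By orthogonal projection, there is likewise a $\phi\in Y$ with $\phi\perp Y_K$ and $\phi=y-y_0$ on $K$, for some constant $y_0$. Using (2),
$$E-E_0=a(w,w),\qquad F_D=a(w,\phi). \tag{7}$$
Finally, let $\chi\in Y$ have least norm subject to $\chi=1$ on $K$. It lies in $Y_K$ and is orthogonal to every element of $Y$ that vanishes on $K$.

Weighted positivity of the biharmonic form is a tool from boundary regularity theory, see Mayboroda and Maz'ya (2009). Here the weights are polynomials in $y$.

**Lemma 5 (Weighted identities)** *Let $f\in Y$ and let $g(y)$ be a polynomial of degree at most three. Then*
$$a(f,gf)=\int_Q g|D^2f|^2-g''(f_x^2+2f_y^2). \tag{8}$$
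*If the degree is at most two, then also*
$$a(gf,gf)=\int_Q g^2|D^2f|^2+2g'^2f_y^2-2gg''(f_x^2+2f_y^2). \tag{9}$$

*Proof.* One has $D^2(gf)=gD^2f+M$, where
$$M=\begin{pmatrix}0&g'f_x\\ g'f_x&2g'f_y+g''f\end{pmatrix},\qquad D^2f:M=g'\,\partial_y|\nabla f|^2+g''ff_{yy}.$$
We integrate by parts in $y$ only, so that the outflow boundary does not contribute. Since $g''''=0$, this gives (8). For constant $g''$ it also gives
$$\int_Q2g\,D^2f:M=\int_Q-2(g'^2+gg'')|\nabla f|^2-2gg''f_y^2+g''^2f^2,$$
$$\int_Q|M|^2=\int_Q2g'^2f_x^2+4g'^2f_y^2-g''^2f^2 .$$
Adding both to $\int_Q g^2|D^2f|^2$ yields (9). ∎

**Lemma 6 (The drag as a positive volume integral)** *One has $|y_0|<1$, and*
$$F_D=\int_Qg|D^2\phi|^2+\tfrac23(\phi_x^2+2\phi_y^2),\qquad g(y)=1-\tfrac13(y^2+yy_0+y_0^2). \tag{10}$$
*On $[-1,1]$ the weight satisfies $\frac23(1-|y_0|)\le g\le1$.*

*Proof.* The function $\phi-(y-y_0)\chi$ vanishes on $K$. Hence, by (8),
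$$0=a(\chi,\phi)=a\big(\chi,(y-y_0)\chi\big)=\int_Q(y-y_0)|D^2\chi|^2, \tag{11}$$
which forces $|y_0|<1$. The weight $g$ is the divided difference $(\psi_P(y)-\psi_P(y_0))/(y-y_0)$. Thus $g\phi=\psi_P-\psi_P(y_0)$ on $K$, and $g\phi-w\in Y_K$. By (7), $F_D=a(g\phi,\phi)$, and (8) gives (10). The bound $g\le1$ is clear. The lower bound follows from concavity and $g(\pm1)=\frac13(1\mp y_0)(2\pm y_0)$. ∎

**Theorem 1 (Comparison of drag and dissipation in the plane)** *Let $d=2$ and $\rho=0$, and let the inflow be Poiseuille with maximal speed $U$. Every connected obstacle satisfies*
$$0<E-E_0\le2UF_D .$$
*If its distance from $\Gamma_+\cup\Gamma_-$ is at least $\kappa>0$, then also $UF_D\le CE$, where $C$ depends only on $Q$ and $\kappa$.*

*Proof.* Since $w\ne0$, $w\perp Y_K$ and $g\phi-w\in Y_K$, we have $0<E-E_0\le a(g\phi,g\phi)$. In (9), the coefficients of $|D^2\phi|^2$, $\phi_x^2$ and $\phi_y^2$ are
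$$g^2,\qquad\tfrac43g,\qquad2g'^2+\tfrac83g=\tfrac83-\tfrac23y_0^2 .$$
Each is at most twice the corresponding coefficient in (10). This proves the first claim.

For the second claim, (7) and (10) give $F_D\le(E-E_0)/\min g$. This suffices if $1-|y_0|\ge1/34$. By reflection, it remains to treat the case $1+y_0<1/34$.

As in (11), now with a cubic weight,
$$0=a(\chi,w)=\int_Q(\psi_P-c)|D^2\chi|^2-\psi_P''(\chi_x^2+2\chi_y^2).$$
Here $0\le\psi_P\le t^2$ and $|\psi_P''|\le2$. Since $\nabla\chi=0$ on the upper wall, Hardy's inequality gives $\int|\nabla\chi|^2\le4\int t^2|D^2\chi|^2$. Using $t^2\le2t$ and (11),
$$|c|\int_Q|D^2\chi|^2\le17\int_Qt^2|D^2\chi|^2\le34(1+y_0)\int_Q|D^2\chi|^2 .$$
Thus $|c|\le1$, and $k:=\frac43/(\frac43-c)$ lies in $(0,4]$.

We now build a comparison function that sends the whole flux above the obstacle. Let $\zeta(y)$ be smooth, zero for $y\le0$ and one for $y\ge1/2$. Let $\varphi\in C_c^\infty(0,L)$ be one on $[\kappa,L-\kappa]$. Put
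$$w_1=\varphi(x)\big(\psi_P-k\zeta(\psi_P-c)\big),\qquad w_2=k\,\varphi(x)\,\zeta\,w .$$
Both belong to $Y$, because $\psi_P(1)=4/3$. On $K$ one has $w_1+w_2=\psi_P$, so that $F_D=a(w_1+w_2,\phi)$.

The function $w_1$ is bounded in $C^3$. By (10),
$$a(w_1,\phi)=-\int_Q\langle\nabla\Delta w_1,\nabla\phi\rangle\le CF_D^{1/2}.$$
The function $w_2$ is supported in $\{y\ge0\}$, where $g\ge2/3$. Hence $a(w_2,\phi)\le C(E-E_0)^{1/2}F_D^{1/2}$. Altogether $F_D\le C(1+E-E_0)\le CE$. ∎

## 5. Prescribing the load in three dimensions

Let $d=3$, let $u_0$ be a regular flow past an obstacle $K_0$, and let $\beta>0$ be a tolerance.

The construction combines two known effects. A small Pitot probe in a viscous fluid reads a pressure inversely proportional to its radius (Barker, 1922). A pressure difference across thin gaps produces a tangential force, as in air-film conveyors (van Rij et al., 2009). We connect a probe to many gaps in parallel. As the pattern of gaps is refined, the force persists while the flux needed to maintain it tends to zero.

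### 5.1. The pressure source

Choose $Z$ with $K_0$ in its interior, and shrink $\mathcal U$ so that $\|u_K-u_0\|<\beta$ on $\mathcal U$. Fix a point $y_*$ in the interior of $K_0$ and a point $x_*$ inside the bottom face of $Z$. By Lemma 2, for small $\delta$ all closed sets $K\subset Z$ with
$$K_0\setminus B(y_*,\delta)\subset K\subset K_0\cup\overline B(x_*,\delta) \tag{12}$$
belong to $\mathcal U$. We also require $B(y_*,2\delta)\subset K_0$, $B(x_*,2\delta)\cap\overline Q\subset Z\setminus K_0$ and $2|B(0,\delta)|<\beta$.

Write $x=(x',x_3)$. On the bottom wall, choose three disjoint closed axis-parallel squares $\square_j$ of side $a$ such that the columns $\square_j\times[0,2a]$ lie in $B(x_*,\delta)$. Their centres $m_j$ are not collinear, and $m_1,m_2$ have different second coordinates. Put
$$K_1=K_0\cup\bigcup_j\square_j\times[0,a],\qquad\Omega^\sharp=Q\setminus\Big(K_0\cup\bigcup_j\square_j\times[0,2a]\Big).$$
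Let $\varrho(x)$ be the distance from $x$ to $\bigcup_j\partial\square_j\times\{0\}$.

We shall choose a small $\eta$, then a large $P$, and then a small $\varepsilon$. From now on, $C$ and the constants in $O(\cdot)$ depend only on the objects fixed so far.

**Lemma 7 (Stagnation points)** *Let $\eta>0$. For every sufficiently large $P$, one can add to each cube a ball on a vertical cylindrical stalk, inside its column, with the following property. The flow $(u_3,p_3)$ past the resulting set $K_3$ has, on each of the three spheres and away from the stalk, two points $z^\pm$ with*
$$Du_3(z^\pm)=0,\qquad|p_3(z^\pm)\mp P|\le\eta P .$$

*Proof.* Let $(u_1,p_1)$ be the flow past $K_1$. Inside each column, above the cube, there is a point $o_j$ at which $U_j=u_1(o_j)$ has a nonzero horizontal part. Otherwise incompressibility and the no-slip condition would give $u_1=0$ there. By interior analyticity (Morrey, 1958), $u_1$ would then vanish identically, contrary to $u_+\not\equiv0$.

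Add the balls $\overline B(o_j,r_j)$ with $r_j=3\mu|U_j|/(2P)$ to obtain $K_2$, with flow $(u_2,p_2)$. Let $A_j$ be a smooth local vector potential of $u_1$ with $A_j(o_j)=0$. Let $\zeta_j$ be a cut-off at scale $r_j$ that equals one near the $j$-th ball. The field $\tilde u=u_1-\sum_j\operatorname{curl}(\zeta_jA_j)$ vanishes on $K_2$ and satisfies $\|\tilde u-u_1\|\le CP^{-1/2}$. Since $V(K_2)\subset V(K_1)$, estimates (6) and (5) give
$$\|u_2-u_1\|+\|p_2-p_1\|_{L^2(Q\setminus K_2)}\le CP^{-1/2}.$$

Rescale by $x=o_j+r_jy$ and multiply pressures by $r_j$. The rescaled velocity difference is bounded in $L^6$. Its gradient and the rescaled pressure difference are bounded in $L^2$. The rescaled density is $\rho r_j\to0$. Every limit $(v,q)$ of the rescaled $(u_2,p_2)$ therefore solves the Stokes system outside the unit ball, with $v=0$ on the sphere, $v-U_j\in L^6$ and $Dv,q\in L^2$.

This problem has a unique solution, and local regularity at a smooth no-slip boundary gives convergence in $C^1\times C^0$ near the sphere (Galdi, 2011, Chapters IV, V and IX). The solution is Stokes' flow past a sphere. On $|y|=1$ it satisfies
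$$q=-\tfrac32\mu\langle U_j,y\rangle,\qquad Dv\,y=\tfrac32\big(U_j-\langle U_j,y\rangle y\big).$$
The tangent field $Dv\,y$ has nondegenerate zeros at $y=\mp U_j/|U_j|$, where $q=\pm r_jP$. Neither point is the lowest point of the sphere.

Now fix a large $P$ and add vertical stalks along the axes through the $o_j$. As their radius tends to zero, Lemmas 2 and 4, estimate (5) and local regularity give $(u_3,p_3)\to(u_2,p_2)$ in $C^1\times C^0$ near these points. The field $\partial_nu_3$ is tangent to the sphere, because $u_3$ is divergence-free and vanishes there. A zero of nonzero index persists under small uniform perturbations, and this gives the points $z^\pm$. ∎

We write $P^\pm=p_3(z^\pm)$ and call a cube together with its stalk and ball a *unit*.

**Lemma 8 (Stress at the foot of a cube)** *For all $r>0$,*
$$\int_{\Omega^\sharp\cap\{\varrho<r\}}|Du_3|^2+p_3^2\,dx\le Cr .$$
*Consequently, $\int_{\Omega^\sharp}|\sigma_3|/\varrho\,dx\le C$.*

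*Proof.* We use the following result of Fabes, Kenig and Verchota (1988). Let $R\subset\mathbb R^3$ be a bounded Lipschitz domain with connected boundary. For a solution of the homogeneous Stokes system with data in $H^1(\partial R)$, the nontangential maximal functions of the velocity gradient and of the pressure, normalized to mean zero, are bounded in $L^2(\partial R)$ by the norm of the data. In particular, the squares of these fields have integral $O(r)$ over the $r$-neighbourhood of $\partial R$.

By (5), $(u_3,p_3)$ is bounded in $H^1\times L^2$ on $\Omega^\sharp$, so only small $r$ matter. Take $R=(\square'\setminus\square_j)\times(0,a/2)$, where $\square'$ is a slightly larger open square. Let $\zeta$ be a fixed cut-off that equals one near $\partial\square_j\times\{0\}$ and vanishes near the outer and upper faces of $R$. Then $(\zeta u_3,\zeta p_3)$ solves a Stokes system in $R$ with zero boundary values. Its force is bounded in $L^{3/2}$ and its divergence in $H_0^1(R)$.

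Extend these data by zero and let $(v,q)$ be their whole-space potentials, which are locally bounded in $W^{2,3/2}\times W^{1,3/2}$. Functions in $W^{1,3/2}$ have $L^2$ traces on Lipschitz surfaces. Integrating over the planes $x_3=\text{const}\in(0,r)$ gives the desired bound for $(v,q)$. Moreover, $v$ is bounded in $H^1(\partial R)$, so the quoted result gives the bound for the remainder, whose mean pressure is bounded.

For the last claim, the shell $\{r/2<\varrho<r\}$ has volume $O(r^2)$ and contributes $O(r^{1/2})$. Sum over dyadic $r$. ∎

### 5.2. Hollowing out the units

Assign the directions $e^1=e^2=e_1$ and $e^3=e_2$ to the three units. We describe one unit in horizontal coordinates in which $\square=[0,a]^2$ and the first axis points along $e^j$. It has two parameters $\alpha,\gamma\in[-1,1]$, and $s\in[-1,1]^6$ collects the parameters of all units. Let $\eta$ be small and put
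$$\varepsilon=2^{-k}a\quad(k\in\mathbb N),\qquad h=\eta\varepsilon,\qquad b=\eta^{1/2}\varepsilon,\qquad\tau=\varepsilon^{1/4}.$$

**The layer.** Define a clearance $c$ on $\square$ by the first applicable line of this table.

| Region | Position | $c$ |
|---|---|---|
| frame | $\operatorname{dist}(x',\partial\square)\le b$ | $h/2$ |
| fixed ribs | $\lvert x_1-i\varepsilon\rvert\le b/2$, $i\in\mathbb Z$ | $2h$ |
| movable ribs | $\lvert x_1-(i+\frac12+\frac\alpha8)\varepsilon\rvert\le b/2$, $i\in\mathbb Z$ | $(2+\gamma)h$ |
| grooves | elsewhere | $\varepsilon/2$ |

The layer is $\Lambda=\{x'\in\square,\ 0\le x_3<c(x')\}$. Its parts under the frame and the ribs are called *gaps*. The open grooves that meet the planes $x_1=(i+\frac14)\varepsilon$ form the set $G^+$, and the others form $G^-$. The two kinds alternate.

**The trees.** For a dyadic subsquare $I$ of $\square$ with lower left corner $q_I$ and side $l_I\ge\varepsilon$, define the nodes
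$$n^\pm(I)=(q_I+l_I\nu^\pm,\ l_I/2),\qquad\nu^+=(\tfrac14,\tfrac14),\quad\nu^-=(\tfrac34,\tfrac12).$$
If $l_I>\varepsilon$, join $n^\pm(I)$ by segments to the nodes of the same sign of the four children of $I$. This gives two trees, with roots at height $a/2$ and with leaves spaced at distance $\varepsilon$ along the ceilings of $G^\pm$.

The trees are disjoint. Indeed, the edges leaving $n^\pm(I)$ stay above the interior of $I$. At equal height, two such edges of opposite sign differ horizontally by
$$l_I\big[(1-t/2)(\nu^--\nu^+)+te\big],\qquad t\in[0,1],\quad e\in\{0,\pm\tfrac12\}^2 .$$
This never vanishes, since $(\frac12,\frac14)$ is not parallel to any nonzero $e$. This step uses the third dimension.

Up to similarity there are only finitely many local configurations. Hence, for a small absolute constant $\varkappa$, the sets
$$T^\pm=\bigcup\{B(y,\varkappa y_3):y\text{ in the tree of sign }\pm\}$$
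have disjoint closures inside the open cube, and $T^\pm$ has positive distance from $\Lambda\setminus G^\pm$.

The sets $A^\pm=T^\pm\cup G^\pm$ are John domains with an absolute constant. From a point of a groove one reaches the nearest leaf within a box with sides comparable to $\varepsilon$. One then climbs the tree. At height $y_3$ the length travelled is at most a fixed multiple of $y_3$, and the distance to the boundary is at least $\varkappa y_3$.

**The supply ducts.** Choose two thin tubes $S^\pm$, independent of $\varepsilon$ and $s$, that lead from the roots upward through the stalk to $z^\pm$. They are Lipschitz domains with disjoint closures. The tube $S^\pm$ contains the root of its sign and stays away from $T^\mp$ and $\Lambda$. Its closure meets the surface of the unit exactly at $z^\pm$.

Let $K(s)$ be obtained from $K_3$ by removing $\Lambda$, $T^\pm$, $S^\pm$ and $B(z^\pm,\tau)$ from each unit. It is a compact subset of $Q$ that satisfies (12). Its complement is connected and is a finite union of John domains. The cavity of each unit communicates with the outer fluid only through the *slit* under the frame and the two *caps* $\partial K_3\cap B(z^\pm,\tau)$.

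**Remark 2 (Dependence on the parameters)** For fixed $\varepsilon$, one has $K(s)=\Phi_s(K(0))$ with diffeomorphisms as in Lemma 2. First move the undersides of the movable ribs by the flow of a vertical field supported near them. Then translate these ribs by the flow of a field parallel to $e^j$, supported near the region they sweep. Both fields are tangent to all other faces that meet their supports.

### 5.3. The flow and the load

Let $(u,p)$ be the flow past $K(s)$ given by Lemma 4, and let $w=u-u_3$. Inside the cavities, $u=w$. Assume $P\ge\eta^{-5/4}$. Constants $C'$ may depend on everything except $\varepsilon$ and $s$. Terms $o(1)$ tend to zero with $\varepsilon$, uniformly in $s$.

**Lemma 9 (Velocity estimate)** *For small $\varepsilon$, one has $\|w\|\le CP\eta^{5/4}\varepsilon^{1/2}$.*

*Proof.* We apply (6) with $\tilde u=u_3$. For $v\in V(K(s))$,
$$\mathcal N(u_3)[v]=\mathcal L[v]:=\int_{Q\setminus K_3}\sigma_3:Dv+\rho\langle Du_3\,u_3,v\rangle\,dx .$$
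The functional $\mathcal L$ is defined on all of $X$ and vanishes on $X(K_3)$. It therefore depends only on the trace of $v$ on $\partial K_3$, which is supported in the slits and caps.

The slits contribute $\mathcal L[\zeta v]$, where $\zeta=1$ for $\varrho\le\varepsilon$, $\zeta=0$ for $\varrho\ge2\varepsilon$, and $|\nabla\zeta|\le C/\varepsilon$. Poincaré's inequality from the wall gives $\|\zeta v\|\le C\|v\|$. By Lemma 8 and $H^1\subset L^4$,
$$|\mathcal L[\zeta v]|\le C\varepsilon^{1/2}\|v\|.$$

On a cap, $|\sigma_3+P^\pm I|\le C'\tau$, because $Du_3(z^\pm)=0$. The $L^4$ trace inequality gives $\int_{\rm cap}|v|\,dS\le C'\tau^{3/2}\|v\|$. By Green's formula, the cap thus contributes at most
$$|P^\pm|\,|J^\pm|+C'\tau^{5/2}\|v\|,\qquad J^\pm=\int_{\rm cap}\langle v,n\rangle\,dS .$$

To estimate the flux $J^\pm$, define $\chi^\pm$ on the cavity as follows. It is one on the tree, duct and ball of sign $\pm$, and zero on those of the other sign. On $\Lambda$ it is $(1-l/b)_+$, where $l$ is the horizontal distance to $G^\pm$. This function is Lipschitz, vanishes on the slit, and varies only in the gaps. Extend it to a Lipschitz function on the unit and apply the divergence theorem to $\chi^\pm v$, recalling that $v=0$ on the solid part and on the wall. The gaps have height at most $3h$ and volume at most $C\eta^{1/2}h$, so
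$$|J^\pm|\le b^{-1}\int_{\rm gaps}|v|\,dx\le Cb^{-1}(\eta^{1/2}h)^{1/2}h\,\|v\|=C\eta^{5/4}\varepsilon^{1/2}\|v\|.$$
Since $\tau^{5/2}=\varepsilon^{5/8}$ and $P\eta^{5/4}\ge1$, the claim follows. ∎

**Lemma 10 (Pressure estimates)** *The mean $\hat P^\pm$ of $p$ over $A^\pm$ satisfies $\hat P^\pm=P^\pm+o(1)$. Moreover,*
$$\|\sigma+\hat P^\pm I\|_{L^2(G^\pm)}\le C\|w\|,\qquad\|\sigma+\hat P^+I\|_{L^2(\text{rib gaps})}\le C\eta^{-1/2}\|w\|, \tag{13}$$
*and $\|\sigma\|_{L^2(\Lambda)}=o(1)$.*

*Proof.* The $L^2$ norm of $\mu Du-\rho u\otimes u$ over the cavity is at most $C\|w\|$. The first estimate in (13) is thus (3) on $A^\pm$.

For the second, cover the rib gaps by disjoint boxes of length $2b$ whose other sides are comparable to $h$, with one half of each box in $G^+$. On each box, (3) holds with constant $Cb/h=C\eta^{-1/2}$. The half in $G^+$ controls the difference between the mean of $p$ and $\hat P^+$. Summing the squares gives the estimate.

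The same argument applies to the boxes of size $\varepsilon\times\varepsilon\times h/2$ that tile $\square\times(0,h/2)$, since a fixed fraction of each lies in $G^+$. It bounds $\sigma+\hat P^+I$ in $L^2$ of the frame gap by $C'\|w\|$.

It remains to identify $\hat P^\pm$. Put $B=B(z^\pm,\tau)$. The duct $S^\pm$ overlaps $A^\pm$ in a fixed ball, and $|Du_3|+|p_3-P^\pm|\le C'\tau$ on $B\setminus K_3$. By (3) and (5), each of the norms
$$\|p-\hat P^\pm\|_{L^2(S^\pm)},\qquad\|p-p_B\|_{L^2(B)},\qquad\|p-P^\pm\|_{L^2(B\setminus K_3)}$$
is at most $C'(\|w\|+\tau^{5/2})\le C'\varepsilon^{1/2}$. Both $B\cap S^\pm$ and $B\setminus K_3$ have volume at least $\tau^3/C'$. Therefore
$$|\hat P^\pm-P^\pm|\le C'\tau^{-3/2}\varepsilon^{1/2}=C'\varepsilon^{1/8}.$$
The last claim now follows from $|\Lambda|\le C\varepsilon$. ∎

Split $\mathcal R=\mathcal R_T\oplus\mathcal R_N$. The fields in $\mathcal R_T$ are horizontal and independent of $x_3$, and those in $\mathcal R_N$ are vertical on the plane $x_3=0$. Both spaces have dimension three. By the choice of $m_j$ and $e^j$, they have bases $\xi_i^T$ and $\xi_i^N$ with
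$$\langle\xi_i^T(m_j),e^j\rangle=\delta_{ij},\qquad\langle\xi_i^N(m_j),e_3\rangle=\delta_{ij}.$$

**Lemma 11 (Load on the hollow set)** *For small $\varepsilon$, the load on $K(s)$ satisfies*
$$F(\xi_j^T)=-\eta a^2P\big(\gamma_j+O(\eta^{1/4}|\log\eta|^{1/2})\big),\qquad F(\xi_j^N)=\tfrac14a^2P\big(\alpha_j+O(\eta^{1/2})\big).$$

*Proof.* Let
$$\hat c(x')=\inf\Big\{c(y')+|x'-y'|:y'\in\bigcup_j\square_j\Big\}.$$
This function is $1$-Lipschitz and at least $h/2$. It is at most $c$ on the squares, and equals $h/2+\operatorname{dist}(x',\bigcup_j\square_j)$ outside them. Choose fixed cut-offs $\varphi_0\in C_c^\infty(Q)$ and $\varphi_1\in C_c^\infty(B(x_*,2\delta))$ with disjoint supports, equal to one on $K_0$ and on $B(x_*,\delta)$, respectively. Then
$$\theta=\varphi_0+\varphi_1\min\{1,x_3/\hat c\}$$
equals one on $K(s)$ and vanishes on $\partial Q$. For each of the six basis fields $\xi$, formula (4) with $\lambda=\theta\xi$ and $\operatorname{div}\xi=0$ gives
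$$F(\xi)=-\int\langle\xi,\sigma\nabla\theta\rangle\,dx+O(1). \tag{14}$$
Within the columns, $\nabla\theta$ is supported in $\{x_3\le\hat c\}$ and satisfies $|\nabla\theta|\le\sqrt2/\hat c$. We split the integral into four parts.

*The outer fluid.* In $\Omega^\sharp$ one has $|\nabla\theta|\le C/(\varrho+h)$. By Lemma 8 and (5), the contribution is at most $C+C\|w\|\,|\log h|^{1/2}=C+o(1)$.

*The border of a layer.* Over the points of $\square$ within distance $\varepsilon$ of $\partial\square$, one has $\int|\nabla\theta|^2\,dx\le C\varepsilon/h=C/\eta$. By Lemma 10, this part contributes $o(1)$.

On the remaining square $(\varepsilon,a-\varepsilon)^2$, the function $\hat c$ depends only on $x_1$, is $\varepsilon$-periodic, and equals $c$ under the ribs. The last two parts refer to this square.

*The rib gaps.* Here $\nabla\theta=e_3/c$. For $\xi\in\mathcal R_T$, one has $\langle\xi,\sigma\nabla\theta\rangle=\mu\,\partial_3\langle\xi,u\rangle/c$. Its integral vanishes exactly, since $u=0$ on both sides of the gap.

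For $\xi\in\mathcal R_N$, we use that the ribs cover an area $O(\eta^{1/2})$, so that $\int|\nabla\theta|^2\,dx\le C\eta^{-1/2}\varepsilon^{-1}$. By (13) and Lemma 9, the contribution is at most
$$CP\eta^{1/2}+C\eta^{-1/2}\|w\|\,\eta^{-1/4}\varepsilon^{-1/2}\le CP\eta^{1/2}.$$

*The grooves.* Here $\hat c\ge\min\{\varepsilon/2,\ h+\text{distance to the ribs}\}$, and hence
$$\int|\nabla\theta|^2\,dx\le\int\frac2{\hat c}\,dx'\le C\varepsilon^{-1}|\log\eta|.$$
By (13) and Lemma 9, the grooves of one unit contribute
$$\sum_\pm\hat P^\pm\int_{G^\pm}\langle\xi,\nabla\theta\rangle\,dx+O\big(P\eta^{5/4}|\log\eta|^{1/2}\big). \tag{15}$$
Along each vertical line of a groove,
$$\int\partial_1\theta\,dx_3=-\tfrac12\partial_1\hat c,\qquad\partial_2\theta=0,\qquad\int\partial_3\theta\,dx_3=1 .$$

Let $\xi\in\mathcal R_T$. Its component along $e^j$ does not depend on $x_1$. Across a groove of sign $\pm$, the function $\hat c$ changes by $\pm\gamma_jh$, and there are $a/\varepsilon-2$ grooves of each sign. The sum in (15) is therefore
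$$-\tfrac12\gamma_j\eta a^2(P^+-P^-)\langle\xi(m_j),e^j\rangle+o(1).$$

Let $\xi\in\mathcal R_N$. Its horizontal part is $O(\varepsilon)$ in the layer and contributes $o(1)$. Its vertical part is affine in $x'$. The grooves of sign $\pm$ occupy the fraction $\frac12\pm\frac{\alpha_j}8-\eta^{1/2}$ of each period. The sum in (15) is therefore
$$a^2\Big[\tfrac18\alpha_j(P^+-P^-)+(\tfrac12-\eta^{1/2})(P^++P^-)\Big]\langle\xi(m_j),e_3\rangle+o(1).$$

Insert these expressions into (14), sum over the units, and use $|P^\pm\mp P|\le\eta P$ and $1\le P\eta^{5/4}$. ∎

**Theorem 2 (Arbitrary load with almost unchanged flow)** *Let $Q$ be the three-dimensional rectangular channel, let $\rho\ge0$, and let $u_0$ be a regular flow past an obstacle $K_0$. For every linear functional $F_*$ on $\mathcal R$ and every $\beta>0$, there are a ball-shaped obstacle $B$ and a regular flow $u$ past $B$ such that*
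$$F=F_*,\qquad\|u-u_0\|<\beta,\qquad|B|=|K_0|,\qquad|B\triangle K_0|<\beta .$$

*Proof.* Choose $\eta$ so small that the two $O$-terms in Lemma 11 are at most $1/2$ in modulus. Then choose $P\ge\eta^{-5/4}$ so large that Lemma 7 applies and that $\eta a^2P/2$ and $a^2P/8$ exceed $|F_*(\xi)|$ for all six basis fields. Finally fix a small $\varepsilon$. Then $(F-F_*)(\xi_j^T)$ has strictly opposite signs on the faces $\gamma_j=\pm1$ of the parameter cube. The same holds for $(F-F_*)(\xi_j^N)$ on the faces $\alpha_j=\pm1$.

A seventh parameter $s_0\in[-1,1]$ adjusts the volume. Remove from $K(s)$ an open ball around $y_*$ whose radius increases smoothly with $s_0$, from a very small value to $\delta$. The new set, still denoted by $K(s)$, satisfies (12). The hole is enclosed in $K_0$, so the previous velocity is still a flow. By uniqueness in Lemma 4, neither flow nor load changes. The units add a volume between a positive constant and $|B(0,\delta)|/2$. Hence $|K(s)|-|K_0|$ has strictly opposite signs on the faces $s_0=\pm1$.

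By Remark 2 and a radial deformation around $y_*$, we again have $K(s)=\Phi_s(K(0))$. Apply Lemma 3 to $K(0)$, with $\overline O$ in the interior of $Z$, to obtain ball-shaped obstacles $B_n$. By Lemma 2, $\Phi_{s_n}(B_n)\to K(s)$ whenever $s_n\to s$. By compactness of the parameter cube, all $\Phi_s(B_n)$ lie in $\mathcal U$ for large $n$, and their flows converge uniformly in $s$. All these sets lie in one compact subset of $Q$, so the same fields $\lambda$ can be used in (2). Their loads and volumes are thus continuous in $s$ and converge uniformly.

For large $n$, the seven sign conditions therefore hold for the family $\Phi_s(B_n)$, and $|\Phi_s(B_n)\triangle K_0|<\beta$. By the Poincaré–Miranda theorem (Miranda, 1940), a continuous map $[-1,1]^7\to\mathbb R^7$ has a zero if each component has opposite signs on the corresponding pair of faces. At such a zero $s$, take $B=\Phi_s(B_n)$. ∎

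## 6. Application

### 6.1. The joint range of the objectives

**Corollary 1 (Stokes flow)** *Let $d=3$ and $\rho=0$, with Poiseuille inflow. The closure of the set of pairs $(E,F)$ attained by ball-shaped obstacles is $[E_0,\infty)\times\mathcal R^*$.*

*Proof.* The minimum property of Stokes flow gives $E\ge E_0$. When a smooth convex obstacle is shrunk to a point by dilations, $E$ varies continuously and tends to $E_0$, by Lemmas 2 and 4. Along smooth convex obstacles exhausting $Q\cap\{L/3<x_1<2L/3\}$, it tends to infinity. Otherwise a weak limit of the flows would carry nonzero flux through a slab on which it vanishes. Hence every value $E>E_0$ occurs, and Theorem 2 applies to the corresponding obstacle. ∎

**Corollary 2 (Navier–Stokes flow)** *Let $d=3$, and fix $\mu$ and a Poiseuille inflow. For all $\rho\ge0$ outside a set without finite accumulation point, every load is attained by ball-shaped obstacles with regular flows arbitrarily close to $u_P$ in $H^1$.*

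*Proof.* The field $u_P$ is a flow past the empty set for every $\rho$. Its linearization is $\mu I+\rho\,\mathcal C$ with a fixed compact operator $\mathcal C$, so $u_P$ is regular outside a set of the stated kind. By Lemmas 2 and 4, a small round ball then has a regular flow close to $u_P$. Apply Theorem 2 to this ball. ∎

### 6.2. Consequences for the choice of objective

**Remark 3 (Drag minimization)** In the setting of Theorem 1, a family of connected obstacles staying away from the channel ends has bounded drag exactly when it has bounded dissipation. In the setting of Theorem 2, the infimum of the drag over ball-shaped obstacles of volume $|K_0|$ and their regular flows is $-\infty$. This remains true if the dissipation is constrained to an arbitrarily small interval around that of $u_0$.

**Remark 4 (Distance to the wall)** For obstacles in a fixed compact subset of $Q$, formula (2) shows that the load is a locally Lipschitz function of $u$. If $F_*$ differs from the load on $K_0$, the obstacles of Theorem 2 must therefore approach $\partial Q$ as $\beta\to0$. Fixing the volume, requiring smoothness and fixing the topology do not prevent this.

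## 7. Summary

We have compared the volume and the surface objective for an obstacle in a channel with no-slip walls. For connected obstacles in planar Stokes flow with Poiseuille inflow, the drag has the positive volume representation (10), and the two objectives control each other in the sense of Theorem 1. In a three-dimensional rectangular channel, force and torque can take any value near any regular flow, and for Stokes flow with Poiseuille inflow this determines the closure of the joint range. The planar problem with inertia or with disconnected obstacles is not treated here, nor are curved walls in three dimensions.
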